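# Phalanx: A Square-Root Law for Byzantine-Resilient Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant task assignments protect distributed training from Byzantine workers, but every repeated gradient displaces a fresh one. We determine, up to logarithmic factors, how much of the benefit of parallelism can be kept. Each of $K$ workers evaluates $n$ bounded i.i.d. sample gradients in $\mathbb R^d$, possibly shared with other workers, and sends one $B$-bit report. An omniscient adversary then rewrites a fixed fraction $\alpha\in(0,1/2)$ of the reports. Provided $B$ and $KB/d$ are at least logarithmic, the best factor by which the cluster can reduce the worst-case mean squared error of one honest worker is

$$\tilde\Theta\big(\min\{K,\ \sqrt{KB},\ KB/d,\ n\}\big).$$

The converse covers every assignment, encoder and decoder. The matching scheme, *Phalanx*, runs in polynomial time. When $d,n\ge K$, it has near-linear speedup although each worker sends only one gradient's worth of bits. Coordinate-wise encoders with the same budget cannot exceed $\tilde O(\sqrt K)$.

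## 1 Introduction

A cluster of $K$ workers can process a batch $K$ times larger than a single machine, which divides the variance of the gradient estimate by $K$. Byzantine workers threaten this gain. If the workers hold disjoint samples and a constant fraction of them are adversarial, the worst-case error at the *parameter server* (PS) is of the same order as that of one honest machine [1].

Redundancy is the natural remedy. Aspis [2] splits a batch into many small files with overlapping groups of workers, so that even an omniscient adversary distorts only a small fraction of the files. Its authors point out two costs: gradients are computed several times, and each worker transmits many of them. We ask what redundancy achieves once both costs are charged. With computation and communication per worker held fixed, how many honest workers is an attacked cluster worth?

### 1.1 Contributions

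We answer this question for bounded i.i.d. gradients and one report per worker per batch. With $q$ adversaries, the governing quantity is

$$\rho=1+\frac{q}{\sqrt{KB}}+\frac{q^2}{nK}+\frac dB. \tag{1}$$

Suppose that $q/K$ is bounded away from $1/2$, and that $B$ and $KB/d$ are at least logarithmic.

(i) Phalanx has speedup $\tilde\Omega(K/\rho)$. It runs in polynomial time when $q=\Omega(K)$ (Theorem 1).

(ii) If $q=\Omega(K)$ or $B\ge d$, no scheme has speedup above $O(K/\rho)$ (Theorems 2 and 3). This also holds over as many as $2^K$ adaptive iterations with fresh batches and changing adversaries.

The main tool for (ii) is a transport bound for the reports of workers with overlapping data (Lemma 2). It needs no linearity of the encoders and no regularity of the assignment.

### 1.2 Related Work

One line of work is *robust aggregation* of disjoint samples. With $\alpha=q/K$, its squared error contains a term $\alpha^2/n$, which is unavoidable in that model [1, 3]. Spectral aggregators do better when the noise has high effective rank [4], but not in the worst case.

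A second line uses *redundancy*. DRACO [5] recovers the batch gradient exactly with replication $2q+1$, so its speedup is $K/(2q+1)$. DETOX [6] needs only logarithmic replication for small $\alpha$, provided the adversaries are independent of its random grouping. ByzShield [7] shows that an omniscient adversary defeats such groupings. ByzShield and Aspis [2, 8] reduce the fraction of distorted files, and cyclic coding reduces the error due to heterogeneity [9]. We know of no earlier one-report scheme whose worst-case speedup was shown to grow with $K$ against a constant fraction of omniscient adversaries.

A third line uses *interaction* and gradient computations at the PS to lower the replication for exact recovery to $q+1$ [10, 11]. These protocols lie outside our model.

Several of our tools are classical. The scheme uses committees [12], coding of a shared message across workers [13], pseudorandom repetition [14], Forney's reliability weights [15], and robust mean estimation [16, 17]. The converses use the level-one inequality, as in communication-limited estimation [18], and correlations with individual samples, as in fingerprinting arguments [19]. Splitting $2q$ differences between two indistinguishable scenarios is standard; see [5].

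## 2 Distributed Training Formulation

At the current model, the sample gradients $X_1,X_2,\dots$ are i.i.d. from an unknown distribution $P$ with $\|X_i\|\le\sigma$. The PS wants their mean $\mu$ and computes no gradients itself. Sampling with replacement from any dataset with bounded gradients is a special case.

**Task assignment**: Sample $i$ is given to a nonempty group $\mathcal N_i\subseteq\{1,\dots,K\}$. The batch size and the groups are arbitrary, except that each worker gets at most $n$ samples. Hence

$$\sum_i|\mathcal N_i|\le nK. \tag{2}$$

Worker $j$ reports $M_j\in\{0,1\}^B$, an arbitrary function of its samples. The PS maps the reports to an estimate $\hat\mu$. All these steps may be randomized.

**Adversary model**: The adversary sees $P$, the samples and all random choices made so far. It then replaces up to $q\ge1$ reports.

**Training**: A *$T$-iteration scheme* repeats this procedure with fresh samples and outputs one final estimate. The assignments and encoders may depend on all earlier reports, but each sample is used in only one iteration. As in [2], the adversarial set may change between iterations.

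**Metrics**: The *error* of a scheme is the supremum of $\mathbb E\|\hat\mu-\mu\|^2$ over distributions and attacks. If a one-iteration scheme has error $\mathcal E$, its *speedup* is $\sigma^2/(n\mathcal E)$. We write $S^*$ for the optimal speedup.

We normalize $\sigma=1$, fix a margin $\gamma\in(0,1/4)$, and put $L=\lceil\log_2(nKd)\rceil$. The symbols $\lesssim$, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $L$ and constants depending on $\gamma$.

## 3 Task Assignment

**Example 1.** A heuristic calculation explains the square root. Take $d=1$ and $q=\Theta(K)$. Merge the workers into $m$ committees whose members share their samples, aiming at speedup about $m$. Split the batch into $f$ files. With a good assignment, the adversary distorts only about $m$ of them, and it can move each by about one standard deviation unnoticed. The sampling noise in the sum of all files is $\sqrt f$ standard deviations. We therefore need $f\approx m^2$ files, and reporting them requires $m^2\lesssim KB$.

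In higher dimension we cannot afford $m^2$ full gradients. Phalanx uses many files in the few directions that can have large variance, and few files in the others.

Choose, in this order, a large absolute integer $C_1\ge4$, an integer $\Delta$ equal to a large multiple of $L$, and a large constant $C_2$. The last two choices depend on $\gamma$. Set

$$u=\lceil C_2L^3\rho\rceil,\qquad m=\lfloor K/u\rfloor,\qquad c=\lceil q/u\rceil .$$

Let $h$ be the smallest of $1,2,4,\dots$ that is at least $c^2/m$. For the *levels* $k=1,2,4,\dots,h$, set

$$f_k=C_1mh/k,\qquad s_k=ks,\qquad\text{where } s=2\left\lfloor\frac{n}{10C_1L\Delta h}\right\rfloor .$$

We describe the main case,

$$u\le\gamma K\quad\text{and}\quad n\ge10C_1L\Delta. \tag{3}$$

Simpler schemes handle the other cases (Appendix A.2). Workers first round every sample coordinate toward zero to a multiple of $2^{-L}$. This moves $\mu$ by at most $1/(nK)$, so we assume that $P$ is already rounded.

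**Joint transmission.** Suppose $B\ge2L$ and $p$ workers know the same string. They encode it with $\lfloor B/(2L)\rfloor$ parallel Reed–Solomon codes over $\mathbb F_{2^L}$, each of length $p$ and dimension $\lceil\gamma p/2\rceil$. This costs each worker at most $B/2$ bits and carries at least $\gamma pB/8$ bits. The minimum distance, counted in workers, exceeds $(1-\gamma/2)p$.

**Algorithm 1: Phalanx assignment and encoding.**

1. Give the same $h$ *pilot* samples to all $K$ workers, who transmit them jointly.
2. Each worker computes, by the same deterministic procedure, an orthonormal eigenbasis $v_1,\dots,v_d$ of the pilot's second-moment matrix $\hat\Gamma$, in decreasing order of eigenvalue. Let $V_k=\operatorname{span}\{v_j:k\le j<2k\}$ for $k<h$, and $V_h=\operatorname{span}\{v_j:j\ge h\}$. Skip levels with $V_k=\{0\}$.
3. Form $m$ disjoint committees of $u$ workers.
4. At level $k$, create $f_k$ files of $s_k$ fresh samples each. Every file makes $\Delta$ independent uniform picks of a committee and is assigned to all members of those committees.
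5. The *value* of a level-$k$ file is its sample mean projected onto $V_k$. Each committee jointly transmits the values of its files, in the basis $(v_j)$ and to precision $2^{-10L}$.

## 4 Decoding and Aggregation

The PS decodes the pilot and computes the spaces $V_k$. Let $D$ be the distance of the committee code. If a committee's reports lie at distance $\ell<D/2$ from a codeword, the PS decodes them and gives the committee weight $D-2\ell$. Otherwise its weight is zero. Each file's value is decided by a weighted plurality vote over its $\Delta$ picks.

**Lemma 1.** *Assume $q\le(1/2-\gamma)K$, $B\ge2L$ and (3). With probability at least $1-2^{-L}$ over the picks, Algorithm 1 respects the budgets $n$ and $B$, and under every attack the PS recovers the pilot and all but at most $c$ file values.*

If the picks would exceed a budget, the scheme assigns no work and outputs zero. Otherwise, at level $k$ the PS chooses a set $I$ of $f_k-c$ decoded values that minimizes

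$$\max\{\|\operatorname{avg}(I')-\operatorname{avg}(I)\|:\ I'\subseteq I,\ |I'|\ge f_k-2c\}. \tag{4}$$

It adds the vectors $\operatorname{avg}(I)$ over the levels and projects the sum onto the unit ball. The search in (4) is the only inefficient step, and it can be avoided when $q\ge\gamma K$. Appendices A.1–A.3 prove Lemma 1 and the following theorem.

**Theorem 1.** *Let $q\le(1/2-\gamma)K$, $B\ge2L$ and $KB\ge C_\gamma dL$, where $C_\gamma$ is a sufficiently large constant. There is a one-iteration scheme with error*

$$\tilde O\left(\frac{\rho}{nK}\right).$$

*If also $q\ge\gamma K$, the scheme can be made to run in polynomial time in the real-arithmetic model with eigendecompositions.*

## 5 Adversarial Strategies

The attacks in this section apply to every scheme of Section 2.

### 5.1 Weak Adversarial Strategy

The first adversary makes its workers send zeros, and chooses them without looking at the current samples. It repeatedly silences the group of one sample, choosing the group that removes the most Fisher information per worker. Appendix A.4 proves the resulting bound.

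**Theorem 2.** *If $1\le q\le K$ and $KB\ge d$, every $T$-iteration scheme has error at least*

$$\frac1{64\,nKT}\cdot\frac qK\cdot\frac dB .$$

### 5.2 Optimal Adversarial Strategy

The second adversary hides a change of the mean. By (2), few samples are heavily replicated, so those samples reveal little. The difficulty is to hide the change in all the remaining samples.

Editing those samples directly could affect too many workers. However, a transcript of $KB$ bits is only weakly correlated with a typical sample. The adversary can exploit this by editing the transcript instead.

**Lemma 2.** *Let the samples be independent signs with mean $\theta$, and suppose $|\mathcal N_i|\le r\le q$ for all $i$. Fix any deterministic encoders, and let $\nu_\theta$ be the law of $M=(M_1,\dots,M_K)$. Put*

$$v=\min\{2nK,\ 3K\sqrt{rnB}\}.$$

*For $0<\delta\le1/2$, there is a coupling of $\nu_0$ and $\nu_\delta$ under which more than $2q$ reports differ with probability at most*

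$$\eta=(2v\delta/q)^2+4^{-KB}v\delta .$$

Two transcripts that differ in at most $2q$ reports can be corrupted into the same transcript. Balancing the threshold $r$ gives the main converse. Both proofs are in Appendix A.5.

**Theorem 3.** *If $1\le q\le K$ and $T\le2^K$, every $T$-iteration scheme has error at least*

$$\frac1{6400\,nKT}\max\left\{\frac12,\ \frac q{\sqrt{KB}},\ \frac{q^2}{nK}\right\}.$$

*This holds even if $P$ is known to be supported on the two points $(\pm1,0,\dots,0)$.*

## 6 Speedup Evaluation

Combining Theorems 1–3 gives the characterization.

**Theorem 4 (Square-root law).** *Let $1\le q\le(1/2-\gamma)K$, $B\ge2L$ and $KB\ge C_\gamma dL$. If $q\ge\gamma K$ or $B\ge d$, then $S^*=\tilde\Theta(K/\rho)$. In particular, for $q\ge\gamma K$,*

$$S^*=\tilde\Theta\big(\min\{K,\ \sqrt{KB},\ KB/d,\ n\}\big).$$

For $B\ge d$, near-linear speedup therefore survives up to about $\sqrt{K\min\{B,n\}}$ adversaries, subject to the honest majority. With disjoint samples the threshold is about $\sqrt K$.

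**Coordinate-wise encoders.** Suppose each report has one block of $b$ bits per coordinate, and each block depends only on that coordinate of the samples. On the distributions of Theorem 3, all blocks but the first are constant. The theorem then applies with $b$ in place of $B$, whatever the decoder.

In particular, a scheme that sends $l$ file sums with $w$ bits per entry has speedup $O(\sqrt{Klw})$ when $q=\Omega(K)$. This covers Aspis, ByzShield and DETOX. In that format, near-linear speedup requires about $K/w$ gradients per worker.

The table compares speedups for a constant adversarial fraction, $d,n\ge K$ and $B=2dL$.

| Scheme | Speedup |
|---|---|
| Disjoint samples | $O(1)$ |
| Exact recovery with replication $2q+1$ | $O(1)$ |
| Any coordinate-wise encoder | $\tilde O(\sqrt K)$ |
| Phalanx | $\tilde\Omega(K)$ |

**Convergence.** Let the loss $F$ be $\beta$-smooth, with sample gradients of norm at most $1$ at all iterates. Use Theorem 1 in each iteration with step size $1/\beta$, and let $e_t$ be the estimation error. Smoothness gives

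$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2-\|e_t\|^2}{2\beta}.$$

Summing over $t$ yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\beta(F(w_0)-\inf F)}T+\tilde O\left(\frac\rho{nK}\right).$$

Conversely, for the loss $\frac12\|w-X\|^2$ a sample gradient is equivalent to $X$, and the minimizer is $\mathbb EX$. Theorems 2 and 3 thus limit the speedup of the whole training run, even on this quadratic problem.

## 7 Conclusions and Future Work

Redundancy can restore near-linear speedup against omniscient adversaries, and the communication this requires follows a square-root law. Our logarithmic factors are not optimized, and we make no claim about performance on small clusters. We leave open the exact role of $d/B$ when both $q=o(K)$ and $B<d$, efficient decoding at the optimal rate for $q=o(K)$, and protocols that query one batch repeatedly.

## A Appendix

### A.1 Proof of Lemma 1

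**Parameters.** By (3), $mu\ge(1-\gamma)K$. Hence $c\le m$, $h\le2m$ and $f_k\ge C_1m$. If $h>1$, then $c\ge2$, so $c\le2q/u$. The definition of $u$ then gives

$$h\le\frac{2c^2}m\le\frac{16q^2}{uK}\le\min\left\{\frac{16n}{C_2L^3},\ \frac{16uB}{C_2^2L^6}\right\}. \tag{5}$$

By (3) and (5), $n\ge10C_1L\Delta h$ whether or not $h>1$. Thus $s\ge2$, there are at most $2L$ levels, and there are at most $2C_1mh\le2^L$ files.

**Budgets.** At level $k$, a committee is picked $\Delta f_k/m\ge\Delta$ times in expectation. By Chernoff's bound, all these counts are at most twice their means, except with probability $2Lm\,e^{-\Delta/3}\le2^{-L-1}$. On that event, a worker evaluates at most

$$h+2L\cdot2\Delta C_1hs\le5C_1L\Delta hs\le n$$

samples.

Since $\dim V_k\le k$ for $k<h$, a committee must send $O_\gamma(L^3h+L^2d)$ bits. This is at most $\gamma uB/8$ by (5) and the inequality $uB\ge C_2L^3d$. The pilot takes $O(hdL)=O(KdL/u)$ bits, which is at most $\gamma KB/8$. Each of the two transmissions therefore fits in $B/2$ bits per worker.

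**Decoding.** The pilot code has distance greater than $2q$, so the pilot is recovered.

Let committee $t$ contain $a_t$ adversaries. Count its weight positively if it is decoded correctly and negatively otherwise. This signed weight is at least $D-2a_t$ in each of the three cases:

- If decoding is correct, then $\ell\le a_t$.
- If decoding gives a wrong codeword, then $\ell+a_t\ge D$.
- If decoding fails, then $a_t\ge D/2$.

A file is decoded correctly whenever its signed weights have a positive sum. So it can be distorted only if the average of $a_t/u$ over its picks is at least $D/(2u)>1/2-\gamma/4$.

Round $a_t/u$ down to a multiple $\phi_t$ of $\gamma/8$. Over the picks of a distorted file, the average of $\phi_t$ exceeds $1/2-3\gamma/8$. Over all committees, it is at most $q/(mu)\le1/2-\gamma/2$. For fixed $\phi$, Hoeffding's inequality bounds the probability of such a deviation by $e^{-\gamma^2\Delta/32}$, independently across files.

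Since $\sum_t\phi_t\le c$, there are at most $(m+1)^{8c/\gamma}$ possible vectors $\phi$. The probability that one of them has $c$ or more deviating files is at most

$$\big((m+1)^{8/\gamma}\,2^L\,e^{-\gamma^2\Delta/32}\big)^c\le2^{-L-1}. \qquad\blacksquare$$

### A.2 Proof of Theorem 1: Error Bound

We use two standard inequalities, with $t\ge1$ and an absolute constant $C$.

**(T) Talagrand's inequality [20].** Let $\xi_a$ be independent centered vectors with $\|\xi_a\|\le R$, and let $V=\sum_a\mathbb E\xi_a\xi_a^\top$. With probability at least $1-e^{-t}$,

$$\Big\|\sum_a\xi_a\Big\|\le C\big(\sqrt{\operatorname{tr}V}+\sqrt{\|V\|t}+Rt\big).$$

**(M) Matrix Bernstein inequality [21].** Let $Y_1,\dots,Y_p$ be i.i.d. positive semidefinite matrices of order at most $d$, with $\|Y_a\|\le R$. With probability at least $1-2de^{-t}$,

$$\Big\|\frac1p\sum_aY_a-\mathbb EY_1\Big\|\le C\Big(\sqrt{R\|\mathbb EY_1\|t/p}+Rt/p\Big).$$

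The output lies in the unit ball and $2^{-L}\le1/(nK)$. We may therefore discard events of probability $\tilde O(2^{-L})$. Assume (3) for now.

**The pilot.** Let $\Gamma=\mathbb EXX^\top$ and $G=\Gamma+\tau\,\mathrm{Id}$, where $\tau$ is a large constant times $L/h$. Apply (M) to $G^{-1/2}XX^\top G^{-1/2}$ with $R=1/\tau$, $p=h$ and $t=2L$. The deviation is at most $1/2$, so

$$\Gamma\preceq2\hat\Gamma+\tau\,\mathrm{Id}.$$

As $\operatorname{tr}\hat\Gamma\le1$, the $j$th eigenvalue of $\hat\Gamma$ is at most $1/j$. The covariance $\Sigma_k$ of a sample projected onto $V_k$ therefore satisfies

$$\operatorname{tr}\Sigma_k\le1,\qquad\|\Sigma_k\|=O(L/k). \tag{6}$$

Condition on such a pilot. The files are independent of it.

**One level.** Write $f=f_k$, and let $\mu_k$ be the projection of $\mu$ onto $V_k$. For the true file values $y_i$, put $z_i=\sqrt{s_k}(y_i-\mu_k)$. Rounding moves each $z_i$ by at most $2^{-9L}$, which affects none of the bounds below or in Appendix A.3.

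Each $z_i$ has covariance $\Sigma_k$ and is a sum of independent centered vectors of norm at most $2/\sqrt{s_k}\le2/\sqrt k$. For a fixed set $J$ of $j$ files, (T) and (6) give

$$\Big\|\sum_{i\in J}z_i\Big\|\lesssim\sqrt j+\sqrt{jt/k}+t/\sqrt k \tag{7}$$

with probability at least $1-e^{-t}$. Use $t=L$ for the set of all files. Then use $t=3jL$ and a union bound over the at most $2^{jL}$ sets of each size $j$. We obtain

$$\Big\|\sum_{i=1}^fz_i\Big\|\lesssim\sqrt f,\qquad\Big\|\sum_{i\in J}z_i\Big\|\lesssim\sqrt{|J|}+\frac{|J|}{\sqrt k}\quad\text{for all }J. \tag{8}$$

Now $C_1c\le f$ and $c^2\le mh\le kf$. Hence every set $I$ that omits at most $C_1c/2$ files satisfies

$$\Big\|\frac1{|I|}\sum_{i\in I}z_i\Big\|\lesssim f^{-1/2}. \tag{9}$$

Equivalently, the true values in any such set average to within some $\varepsilon\lesssim(f_ks_k)^{-1/2}$ of $\mu_k$.

By Lemma 1, some $f-c$ values are decoded correctly, and they give (4) a value of at most $2\varepsilon$. The minimizing set contains at least $f-2c$ correct values, so its average is within $3\varepsilon$ of $\mu_k$. Finally,

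$$f_ks_k=C_1mhs\gtrsim mn\gtrsim nK/\rho .$$

Summing the squared errors over the at most $2L$ orthogonal levels proves the bound.

**The remaining cases.** If $u>\gamma K$, then $\rho\gtrsim K$. Give all workers the same $n$ samples and transmit their rounded mean jointly, which is possible since $KB\ge C_\gamma dL$. The error is $O(1/n)\lesssim\rho/(nK)$.

If $u\le\gamma K$ but $n<10C_1L\Delta$, each committee transmits one sample of its own. The PS averages the decoded samples after projecting them onto the unit ball, using zero when decoding fails. A wrong or failed committee contains at least $u/4$ adversaries, so there are at most $4q/u$ of them. The error is $O(u/K+q^2/K^2)$. This is $\tilde O(\rho/(nK))$ because $n\lesssim1$. $\blacksquare$

### A.3 Proof of Theorem 1: Asymptotic Complexity

Reed–Solomon decoding and voting take polynomial time. We replace (4) using the following result.

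**Stability theorem** [17, Definition 1.2 and Theorem 1.3]. For $0<\epsilon<1/2$ and $\delta\ge\epsilon$, call a finite set *$(\epsilon,\delta)$-stable* with respect to $(a,\Lambda)$ if every subset containing at least a $1-\epsilon$ fraction of it satisfies

$$\|\operatorname{avg}(x-a)\|\le\sqrt\Lambda\,\delta,\qquad\big\|\operatorname{avg}\big((x-a)(x-a)^\top\big)-\Lambda\,\mathrm{Id}\big\|\le\Lambda\delta^2/\epsilon .$$

There is an absolute constant $C_0$ with the following property. Given $\epsilon$ and a $(C_0\epsilon,\delta)$-stable set in which at most an $\epsilon$ fraction of the points have been replaced, a polynomial-time algorithm finds $a$ to within $O(\sqrt\Lambda\,\delta)$.

Take $C_1\ge4C_0$. Since $q\ge\gamma K$, the numbers $c$, $m$ and $h$ are within constant factors of one another. Thus $f=f_k=\Theta_\gamma(m^2/k)$ and $\epsilon:=c/f=\Theta_\gamma(k/m)$. Let $\Lambda$ be a large constant times $L/k$.

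**Padding the covariance.** Stability requires a nearly known covariance, so at levels $k<h$ we add artificial noise. Let $x_1,\dots,x_{s_k}$ be the projected samples of file $i$, and set

$$W_i=\frac1{s_k}\sum_{a=1}^{s_k/2}(x_{2a-1}-x_{2a})(x_{2a-1}-x_{2a})^\top .$$

Then $\mathbb EW_i=\Sigma_k$ and $\|W_i\|\le2$. By (M), (6) and $s_k\ge2k$, we have $W_i\preceq\Lambda\,\mathrm{Id}$ except with probability $2^{-10L}$.

Add $s_k^{-1/2}(\Lambda\,\mathrm{Id}-W_i)_+^{1/2}\zeta_i$ to the file's value. Here $(\cdot)_+$ is the positive part, and $\zeta_i$ is a public vector of independent uniform signs in the basis of $V_k$. Each coordinate still takes $O(L)$ bits. The resulting vectors $z_i$ are i.i.d. and centered, and

$$\|\mathbb Ez_iz_i^\top-\Lambda\,\mathrm{Id}\|=\|\mathbb E(W_i-\Lambda\,\mathrm{Id})_+\|\le2\cdot2^{-10L}. \tag{10}$$

Given the samples, the noise in $z_i$ is a sum of at most $k$ independent centered vectors of norm at most $\sqrt\Lambda$. Its covariance is at most $\Lambda\,\mathrm{Id}$. By (T), the noise also satisfies (7), so (8) and (9) remain valid.

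**Second moments.** Fix a unit vector $w$. Among the $j$ largest of the numbers $|\langle w,z_i\rangle|$, at least half come from inner products of the same sign. By (8), the $j$th largest is therefore $\lesssim j^{-1/2}+k^{-1/2}$. Summing squares gives

$$\Big\|\sum_{i\in J}z_iz_i^\top\Big\|\lesssim1+|J|/k\quad\text{for all }J. \tag{11}$$

We claim that every $I$ omitting at most $C_0c$ files satisfies

$$\Big\|\frac1{|I|}\sum_{i\in I}z_iz_i^\top-\Lambda\,\mathrm{Id}\Big\|\lesssim\frac1m. \tag{12}$$

For $k=h$, this follows from (11), since $f=\Theta_\gamma(m)$ and $\Lambda\lesssim1/m$.

For $k<h$, (7) gives $\|z_i\|\lesssim1$ except with probability $2^{-10L}$, while $\|z_i\|^2\lesssim2^L$ always. Truncating at the former bound changes (10) by $\tilde O(2^{-9L})$. Applying (M) to the truncated vectors yields

$$\Big\|\sum_{i=1}^f(z_iz_i^\top-\Lambda\,\mathrm{Id})\Big\|\lesssim\sqrt{f/k}+1\lesssim m/k .$$

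By (11), omitting at most $C_0c$ terms changes this sum by $\tilde O(m/k)$. Dividing by $|I|\ge f/2$ proves (12).

Finally, $\sqrt\Lambda\,\epsilon=\tilde\Theta(f^{-1/2})$ and $\Lambda\epsilon=\tilde\Theta(1/m)$. By (9) and (12), the points $\sqrt{s_k}\,y_i$ are $(C_0\epsilon,\tilde O(\epsilon))$-stable with respect to $(\sqrt{s_k}\,\mu_k,\Lambda)$. The stability theorem recovers $\mu_k$ to within $\tilde O((f_ks_k)^{-1/2})$, as required. $\blacksquare$

### A.4 Proof of Theorem 2

Both converses bound an average risk under a fixed prior. We may therefore condition on all the random choices of the scheme.

**The level-one inequality.** Let $Z$ be a vector of independent signs with means $\theta_a\in[-1/2,1/2]$. Let $M$ be a function of $Z$ with law $\nu$, and define

$$b_a(\omega)=\mathbb E\left[\frac{Z_a-\theta_a}{1-\theta_a^2}\,\middle|\,M=\omega\right].$$

For $g=\mathbb E[Z-\theta\mid M=\omega]$, Jensen's inequality and Hoeffding's lemma give

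$$\nu(\omega)e^{\|g\|^2}\le\mathbb Ee^{\langle g,Z-\theta\rangle}\le e^{\|g\|^2/2}.$$

Since $1-\theta_a^2\ge3/4$ and $M$ takes at most $2^{KB}$ values,

$$\sum_ab_a(\omega)^2\le4\ln\frac1{\nu(\omega)},\qquad\mathbb E\sum_ab_a(M)^2\le3KB. \tag{13}$$

**One iteration.** Let $X_i=Z_i/\sqrt d$, where $Z_i$ has independent sign coordinates with mean vector $\theta\in[-1/2,1/2]^d$. Give $\theta$ any prior. Let $b_i(M)\in\mathbb R^d$ collect the quantities $b_a(M)$ that belong to sample $i$.

For a set $A$ of workers, the score of the other workers' reports is

$$\psi_A=\mathbb E\Big[\sum_ib_i(M)\,\Big|\,(M_j)_{j\notin A},\theta\Big].$$

Their average Fisher information is

$$\mathcal I(A)=\mathbb E\|\psi_A\|^2=\sum_i\mathbb E\langle\psi_A,b_i\rangle. \tag{14}$$

Put $Q=nK^2B/q$. We claim that $\mathcal I(A)\le24Q$ for some $A$ with $|A|\le q$.

Suppose $\mathcal I=\mathcal I(A)>24Q$. At most $2nK/q$ samples have $|\mathcal N_i|>q/2$. By Cauchy–Schwarz and (13), they contribute at most $\sqrt{6Q\mathcal I}\le\mathcal I/2$ to (14).

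Consider any other sample $i$. Given $\theta$, the vector $\psi_{A\cup\mathcal N_i}$ is independent of $Z_i$, so

$$\mathbb E\langle\psi_A,b_i\rangle=\mathbb E\langle\psi_A-\psi_{A\cup\mathcal N_i},b_i\rangle .$$

Orthogonality of conditional expectations gives

$$D_i:=\mathbb E\|\psi_A-\psi_{A\cup\mathcal N_i}\|^2=\mathcal I(A)-\mathcal I(A\cup\mathcal N_i).$$

Summing over these samples, we get $\mathcal I/2\le(3KB\sum_iD_i)^{1/2}$. By (2), one of them has $D_i\ge|\mathcal N_i|\mathcal I^2/(12qQ)$. Adding its group to $A$ increases $1/\mathcal I$ by at least $|\mathcal N_i|/(12qQ)$.

Start from $A=\emptyset$ and repeat this step until $\mathcal I\le24Q$. The process has stopped by the time the sizes of the added groups sum to $q/2$ or more. Each size is at most $q/2$, so $|A|\le q$. This proves the claim.

**All iterations.** Use the prior $\prod_a2\cos^2(\pi\theta_a)$, whose Fisher information has trace $4\pi^2d$. In each iteration, the adversary applies the claim to the posterior given the earlier reports, and silences the resulting set. By the chain rule, the Fisher information of all the reports has average trace at most $24QT$.

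The van Trees inequality [22] gives

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{24QT+4\pi^2d}.$$

Since $\mu=\theta/\sqrt d$ and $d\le KB\le Q$, the error is at least $d/(64QT)$. $\blacksquare$

### A.5 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** We construct a Markov chain on the range of $M$ whose law at time $\theta\in[0,\delta]$ is $\nu_\theta$. Define $b_i(\omega)$ as in Appendix A.4, at the current $\theta$. Differentiating the product measure gives

$$\frac{d}{d\theta}\nu_\theta(\omega)=\sum_i\nu_\theta(\omega)b_i(\omega). \tag{15}$$

Call two transcripts *$i$-equivalent* if they agree outside $\mathcal N_i$. The reports outside $\mathcal N_i$ are independent of sample $i$. Hence every $i$-equivalence class $\mathcal C$ satisfies

$$\sum_{\omega\in\mathcal C}\nu_\theta(\omega)b_i^+(\omega)=\sum_{\omega\in\mathcal C}\nu_\theta(\omega)b_i^-(\omega), \tag{16}$$

where $b_i^\pm$ are the positive and negative parts of $b_i$.

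From state $\omega$, let the chain make an *$i$-jump* at rate $b_i^-(\omega)$. It lands on an $i$-equivalent state $\omega'$ chosen with probability proportional to $\nu_\theta(\omega')b_i^+(\omega')$.

If the current law is $\nu_\theta$, then by (16) the net flow into $\omega$ from $i$-jumps is $\nu_\theta(\omega)b_i(\omega)$. So by (15), $\nu_\theta$ solves the forward equation. The state space is finite and the rates are bounded, so the solution is unique. Started from $\nu_0$, the chain therefore couples $\nu_0$ with $\nu_\delta$.

Charge $|\mathcal N_i|$ for an $i$-jump. The total charge bounds the number of reports that change, and it accrues at rate $\kappa(\omega)=\sum_i|\mathcal N_i|b_i^-(\omega)$. We have $|b_i|\le2$ and $\sum_i|\mathcal N_i|^2\le rnK$. By (2), Cauchy–Schwarz and (13),

$$\kappa(\omega)\le\min\Big\{2nK,\ 2\sqrt{rnK\ln(1/\nu_\theta(\omega))}\Big\}.$$

Call $\omega$ *exceptional* at time $\theta$ if $\kappa(\omega)>v$. This forces $v=3K\sqrt{rnB}$ and $\nu_\theta(\omega)<e^{-9KB/4}$. The function $x\sqrt{\ln(1/x)}$ increases on $(0,e^{-1/2}]$, so

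$$\sum_{\omega\text{ exceptional}}\nu_\theta(\omega)\kappa(\omega)\le2^{KB}e^{-9KB/4}v\le4^{-KB}v .$$

Every jump costs at least $1$. The probability of ever jumping from an exceptional state is thus at most $4^{-KB}v\delta$.

Now count only the charges for the other jumps. From any time and state, their expected remaining total is at most $v\delta$. The probability of accumulating a further $q/2$ is therefore at most $2v\delta/q$.

When the total first reaches $q/2$, it is less than $q/2+r\le3q/2$. To exceed $2q$, it must then gain another $q/2$. By the strong Markov property, both gains occur with probability at most $(2v\delta/q)^2$. $\blacksquare$

**Proof of Theorem 3.** Set

$$r=\max\left\{\frac12,\ \frac q{\sqrt{KB}},\ \frac{q^2}{nK}\right\}\le q,\qquad\delta^2=\frac r{400\,nKT}.$$

We compare sign samples of mean $0$ with sign samples of mean $\delta$. In each iteration, call sample $i$ *heavy* if $|\mathcal N_i|>r$, and *light* otherwise. By (2), at most $nK/r$ samples are heavy.

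Condition on the earlier reports and the current heavy samples, and apply Lemma 2 to the light samples. If $r=1/2$, there are none, and we may take $\eta=0$. For either of the other values of $r$, the definition of $v$ gives $v^2\le9nKq^2/r$, so $v\delta/q\le0.15/\sqrt T$. Since $qT\le4^{KB}$,

$$T\eta\le0.09+0.15=0.24 .$$

Under either hypothesis, the adversary sees the honest transcript and draws its partner from the coupling. If the pair differs in at most $2q$ reports, it submits a fixed midpoint of the pair, which is within $q$ reports of each. Otherwise it changes nothing. Given the earlier reports and the heavy samples, the two resulting laws of the reports are within $\eta$ in total variation.

Consider a hybrid experiment in which the heavy samples have mean $\delta$, the light samples have mean $0$, and the adversary acts as under mean $0$. The law of all its reports is within $T\eta$ of the law under mean $\delta$.

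Its Kullback–Leibler divergence from the law under mean $0$ is at most $T(nK/r)\delta^2=1/400$. This follows from the chain rule and data processing, since each heavy sample contributes at most $\delta^2$. By Pinsker's inequality, the two attacked experiments are within

$$0.24+\sqrt{1/800}<1/2$$

in total variation.

Under one of the two hypotheses, any estimate is therefore off by at least $\delta/2$ with probability at least $1/4$. Its error is at least $\delta^2/16=r/(6400\,nKT)$. $\blacksquare$
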